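\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator\supp{supp}

\begin{document}

\title{Exact Criteria for Lifting Equivariant Kernels\\
  to Faintly Constrained Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Filters that are equivariant under conjugation
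  define group convolutional layers
  even when stabilizers are not compact.
  Fluhr showed that equivariant integral kernels lift to such filters,
  assuming equivariant local sections of the action
  and invariant bump functions on the stabilizers.
  We replace these two hypotheses by necessary and sufficient conditions.
  For transitive actions,
  and more generally for actions with proper slices,
  a kernel lifts if and only if its support is reached by group elements
  that have a compact neighborhood
  invariant under conjugation by the stabilizer.
  For continuously varying stabilizers and orthogonal bundles,
  we characterize the kernels that lift to a filter with prescribed support
  by a volume estimate.
  On the space of spheres and hyperplanes in $\R^n$,
  this yields a sharp rate of decay with exponent $(n-1)(n-2)/2$.
\end{abstract}

\section{Introduction}

The linear layers in the networks of \citet{CW16}
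are cross-correlations over a group $G$.
A basic question about such layers is
which equivariant operators they can express.
It was studied for compact groups by \citet{KT18},
and for homogeneous vector bundles by \citet{CGW19} and \citet{Aro22};
see \citet{McE26} for a recent account on the sphere.
\citet{Flu26} observed that the customary bi-equivariant filters
are unsuitable for non-compact stabilizers,
and required only equivariance under conjugation.
His main result \citep[Theorems 4.7 and 4.15]{Flu26}
lifts an equivariant kernel $\kappa$ on a $G$-space $B$
to a filter $\omega$ of this kind.

That result assumes two pieces of auxiliary data.
One is a conjugation-invariant bump function $\delta$ on the stabilizers $G_b$.
The other consists of locally defined continuous equivariant choices
$\theta(c,b)$ of a group element moving $b$ to $c$.
These assumptions are restrictive.
As we explain in Section~\ref{sec:comparison},
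they fail for $\mathrm{SO}(3)$ acting on the sphere,
and they fail whenever stabilizers jump.
They also leave open which kernels lift in their absence.

In this paper we give necessary and sufficient conditions
that involve neither $\delta$ nor $\theta$.
Let $Z(G_b)$ be the union of all relatively compact open subsets of $G$
that are invariant under conjugation by $G_b$.
Our Theorem~\ref{thm:support} states that
\[
  \kappa \text{ lifts to a filter}
  \quad\Longleftrightarrow\quad
  \kappa(c,b)=0 \text{ whenever } c\notin Z(G_b).b.
\]
It holds for arbitrary equivariant vector bundles.
It covers all transitive actions and,
given continuously varying measures on the orbits,
all actions that factor through a proper action of a quotient of $G$.
So stabilizers may be non-compact and may jump.
On a connected homogeneous space,
it follows that either every kernel lifts or only the zero kernel does.

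When stabilizers vary continuously,
a second obstruction appears,
which cannot be seen on any single orbit.
Theorem~\ref{thm:volume} identifies it
for bundles with invariant inner products:
the kernel has to vanish faster than the volume available to the filter.
The first part of this theorem holds for all bundles,
and it contains \citep[Theorem 4.15]{Flu26}
as the case where this volume never vanishes,
provided the supports of $\delta$ are locally uniformly compact.
Unlike Fluhr,
we work with second countable locally compact groups and spaces throughout.
We do not obtain a criterion for entirely arbitrary actions;
Section~\ref{sec:other} shows that a further obstruction occurs there.

Several of our tools are classical.
Invariant neighborhoods and relatively compact conjugacy classes
were studied by \citet{GM71},
and their relation to central functions by \citet{Mos71}.
The weights we construct are conjugation-invariant versions
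of Bruhat functions \citep[Chapter VII, \S2]{Bou04}.
Lifting a kernel by multiplying it with a scalar weight
is also the mechanism behind Fluhr's construction.

\section{Filters and Kernels}
\label{sec:setting}

We first recall the setting of \citet{Flu26}.
Let $G$ be a group acting continuously on a space $B$,
both second countable, locally compact, and Hausdorff.
We assume that the orbits are locally closed,
so that each orbit map $G\to G.b$ is open.
Let $E\to B$ and $F\to B$ be $G$-equivariant real vector bundles of finite rank.
We write $c_g(h)=ghg^{-1}$ and $t_+=\max(t,0)$.

\subsection{Families of Measures}

A family $\{\rho_b\}_{b\in B}$ of Radon measures on a locally compact space
is \emph{continuous}
if $b\mapsto\int f\,d\rho_b$ is continuous
for each compactly supported continuous $f$.
For such a family on $G$ we will use the following fact freely.
If $T$ is metrizable, $C\subseteq G$ is compact,
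and $\Phi\colon G\times T\to\R$ is continuous and vanishes off $C\times T$,
then $\int\Phi(g,\tau)\,d\rho_b(g)$ is continuous in $(\tau,b)$.
Indeed, $\Phi(-,\tau)$ is continuous in $\tau$ for the supremum norm,
and $\rho_b(C)$ is locally bounded.

We fix a continuous family of Radon measures $\mu_b$ on $G$,
strictly positive Radon measures $\bar\mu_b$ on the orbits $G.b$,
and left Haar measures $\nu_b$ on the stabilizers $G_b$.
As in \citep[Section 4.2]{Flu26}, they are required to satisfy
\[
  \mu_{g.b}=c_{g*}\mu_b,\qquad
  \bar\mu_{g.b}=g_*\bar\mu_b,\qquad
  \nu_{g.b}=c_{g*}\nu_b
\]
and, for all $f\in C_c(G)$,
\begin{equation}
  \label{eq:fubini}
  \int_G f\,d\mu_b
  =\int_{G.b}\int_{G_b}f(hs)\,d\nu_b(s)\,d\bar\mu_b(h.b).
\end{equation}

\subsection{Lifts and Weights}

Let $G$ act on $X=G\times B$ by $g.(h,b)=(ghg^{-1},g.b)$.
Invariance of a function on $X$ always refers to this action.
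A \emph{filter} is a continuous assignment of linear maps
$\omega(h,b)\colon E_b\to F_b$ to the points of $X$
such that each $\omega(-,b)$ has compact support and
\begin{equation}
  \label{eq:constraint}
  \omega(ghg^{-1},g.b)=g\circ\omega(h,b)\circ g^{-1}.
\end{equation}
A \emph{kernel} is a continuous assignment of linear maps
$\kappa(c,b)\colon E_c\to F_b$ to the points of
$R=\{(c,b)\in B\times B\mid c\in G.b\}$
such that each $\kappa(-,b)$ has compact support in $G.b$ and
$\kappa(g.c,g.b)=g\circ\kappa(c,b)\circ g^{-1}$.

\begin{definition}[Lifts]
  A filter $\omega$ is a \emph{lift} of a kernel $\kappa$ if
  \begin{equation}
    \label{eq:lift}
    \int_G\omega(h,b)\big(h^{-1}.f(h.b)\big)\,d\mu_b(h)
    =\int_{G.b}\kappa(c,b)(f(c))\,d\bar\mu_b(c)
  \end{equation}
  for all continuous sections $f$ of $E$ and all $b\in B$.
\end{definition}

In Fluhr's notation,
\eqref{eq:lift} reads $(\omega\star\tilde f)(e,b)=T_\kappa(f)(b)$.
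To a kernel $\kappa$ we associate
\[
  K(h,b)=\kappa(h.b,b)\circ h\colon E_b\to F_b.
\]
This is continuous on $X$ and satisfies \eqref{eq:constraint}, as well as
\begin{equation}
  \label{eq:right}
  K(hs,b)=K(h,b)\circ s\qquad\text{for } s\in G_b.
\end{equation}
As orbit maps are open,
each $K(-,b)$ vanishes off $CG_b$ for some compact $C\subseteq G$.

We call $\kappa$ \emph{properly supported}
if a single such $C$ can be used for all $b$ in any given compact set.
Likewise, a filter is \emph{properly supported}
if the supports of $\omega(-,b)$ lie in a common compact set
as $b$ ranges over a compact set.
Both properties are automatic for transitive actions.
In general, proper support of $\omega$ ensures
that the left-hand side of \eqref{eq:lift} is continuous in $b$.

The ``if'' part of the next lemma is \citep[Theorem 4.3]{Flu26}.

\begin{lemma}
  \label{lem:projection}
  A filter $\omega$ is a lift of $\kappa$ if and only if
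  \begin{equation}
    \label{eq:projection}
    \int_{G_b}\omega(hs,b)\circ s^{-1}\,d\nu_b(s)=K(h,b)
    \qquad\text{for all }(h,b)\in X.
  \end{equation}
\end{lemma}

\begin{proof}
  Fix $b$ and denote the left-hand side by $K'(h)$.
  By left invariance of $\nu_b$,
  the formula $\kappa'(h.b)=K'(h)\circ h^{-1}$
  gives a well-defined map on $G.b$,
  which is continuous and compactly supported.
  By \eqref{eq:fubini},
  the left-hand side of \eqref{eq:lift} equals
  $\int\kappa'(c)(f(c))\,d\bar\mu_b(c)$.
  So \eqref{eq:projection} implies \eqref{eq:lift}.

  If $\kappa'(c_0)\neq\kappa(c_0,b)$,
  choose a local section $f$ and a linear form $\alpha$ on $F_b$ such that
  $\alpha\big((\kappa'(c)-\kappa(c,b))f(c)\big)>0$ for $c\in G.b$ near $c_0$.
  As $\bar\mu_b$ is strictly positive,
  the product of $f$ with a bump function at $c_0$ of small support
  violates \eqref{eq:lift}.
\end{proof}

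For a Borel function $w\colon X\to[0,\infty)$ we set
\[
  Pw(h,b)=\int_{G_b}w(hs,b)\,d\nu_b(s).
\]
Then $Pw(hs,b)=Pw(h,b)$ for $s\in G_b$,
and $Pw$ is invariant if $w$ is.

\begin{corollary}[Weights]
  \label{cor:weight}
  Let $w$ be invariant with $Pw=1$ wherever $K\neq0$.
  If $wK$ is continuous and each $(wK)(-,b)$ has compact support,
  then $wK$ is a lift of $\kappa$.
\end{corollary}

\begin{proof}
  The product $wK$ satisfies \eqref{eq:constraint},
  and \eqref{eq:projection} follows from \eqref{eq:right}.
\end{proof}

\section{A Criterion in Terms of Conjugacy Classes}

We begin with a small example of a kernel without a lift.
We then isolate the reason for this failure
and show that, for a large class of actions, it is the only one.

\subsection{Example with the Infinite Dihedral Group}

Let $G=\Z\rtimes\{\pm1\}$ act on $B=\{\pm1\}$ through its second factor.
We use counting measures and trivial line bundles.
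The operator sending $f$ to $b\mapsto f(-b)$ is given by a kernel.
The elements moving $b$ to $-b$ are the reflections $(n,-1)$,
and conjugation by $m\in G_b=\Z$ sends $(n,-1)$ to $(n+2m,-1)$.
Now $\omega(-,b)$ has finite support
and is constant on these infinite conjugacy classes.
So every filter vanishes on all reflections,
and the kernel has no lift.

\subsection{Bounded Conjugacy Classes}

For a closed subgroup $H\subseteq G$,
let $Z(H)$ be the union of all relatively compact open subsets of $G$
that are invariant under conjugation by $H$.
The following facts are standard in the theory of invariant neighborhoods;
compare \citet{GM71} and \citet{Mos71}.

\begin{lemma}
  \label{lem:Z}
  Let $H\subseteq G$ be a closed subgroup.
  \begin{enumerate}[(i)]
  \item
    The set $Z(H)$ is non-empty if and only if
    $e$ has a compact neighborhood invariant under conjugation by $H$.
    In this case it is an open subgroup,
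    it consists of all elements with relatively compact $H$-conjugacy class,
    and it is normalized by the normalizer of $H$.
  \item
    If $N\subseteq H$ is a closed subgroup with $H/N$ compact,
    then $Z(N)=Z(H)$.
  \item
    For each $z\in Z(H)$ there is a non-negative $\varphi\in C_c(G)$
    with $\varphi(z)>0$
    that is invariant under conjugation by $H$ and vanishes off $Z(H)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $U$ be a non-empty set as in the definition of $Z(H)$.
  Then $V=U^{-1}U$ is another such set and contains $e$.
  So is $AV\supseteq A$ for any relatively compact $H$-conjugacy class $A$,
  except that it need not contain $e$.
  As the elements with relatively compact class form a subgroup,
  we obtain (i).

  For (ii), write $H=CN$ with $C$ compact.
  If $U$ is invariant under conjugation by $N$,
  then all its $H$-conjugates lie in $CUC^{-1}$.

  For (iii), choose $U\ni z$ and a left Haar measure $\mu$ on $G$.
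  Conjugation by an element of $H$ rescales $\mu$ and preserves $U$,
  so it preserves $\mu$.
  Hence $\varphi(g)=\mu(gV\cap U)$ is invariant.
  It is continuous, positive on $U$, and zero off $UV$.
\end{proof}

\begin{proposition}
  \label{prop:necessary}
  If a kernel $\kappa$ has a lift, then
  \begin{equation}
    \label{eq:support}
    \kappa(c,b)=0\qquad\text{for all }(c,b)\in R\text{ with }c\notin Z(G_b).b.
  \end{equation}
\end{proposition}

\begin{proof}
  For a filter $\omega$,
  the set $\{h\mid\omega(h,b)\neq0\}$ is open, relatively compact,
  and invariant under conjugation by $G_b$.
  So it lies in $Z(G_b)$.
  By \eqref{eq:projection},
  $K(h,b)\neq0$ then implies $h\in Z(G_b)G_b$.
\end{proof}

\subsection{Invariant Bruhat Functions}

For the converse we need a weight.
We first construct one for a single subgroup.

\begin{lemma}
  \label{lem:bruhat}
  Let $N\subseteq G$ be a closed subgroup with left Haar measure $\lambda$.
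  Suppose $Z(N)\neq\emptyset$, and let $L$ be the open subgroup $Z(N)N$.
  Then there is a continuous function $\beta\colon G\to[0,\infty)$,
  invariant under conjugation by $N$, such that
  \begin{equation}
    \label{eq:bruhat}
    \int_N\beta(gn)\,d\lambda(n)=1_L(g)\qquad\text{for all }g\in G
  \end{equation}
  and such that $\{\beta\neq0\}\cap CN$ is relatively compact
  for each compact $C\subseteq G$.
\end{lemma}

\begin{proof}
  Conjugation by $N$ preserves a compact neighborhood of $e$ in $N$,
  and hence preserves $\lambda$.
  So for $\varphi$ as in Lemma~\ref{lem:Z}(iii) with $H=N$,
  the continuous function $p(g)=\int_N\varphi(gn)\,d\lambda(n)$
  is invariant under both conjugation and right translation by $N$.
  Each point of $L$ satisfies $p>1$ for a suitable $\varphi$.
  By second countability we find a sequence $\varphi_1,\varphi_2,\dots$
  for which the corresponding sets $\{p_j>1\}$ cover $L$.
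  Put
  \[
    \beta_0=\sum_j\varphi_j\prod_{i<j}(1-p_i)_+.
  \]
  All terms vanish off $L$.
  If $C$ is compact, then so is $C\cap L$,
  and it is covered by the sets $\{p_i>1\}$ with $i\leq k$ for some $k$.
  All terms with $j>k$ then vanish on $CN$.
  Thus $\beta_0$ is continuous
  and $\{\beta_0\neq0\}\cap CN$ is relatively compact.
  The function
  \[
    p_0(g)=\int_N\beta_0(gn)\,d\lambda(n)
    =\sum_{j\geq1}p_j(g)\prod_{1\leq i<j}(1-p_i(g))_+
  \]
  is continuous and has the same invariances as the $p_j$.
  It is positive on $L$,
  as one sees from the first $j\geq1$ with $p_j(g)>0$.
  Since $L$ is open and closed,
  we may take $\beta=\beta_0/p_0$ on $L$ and $\beta=0$ elsewhere.
\end{proof}

For a transitive action we may apply this with $N=G_b$ and $\lambda=\nu_b$.
Then $w(ghg^{-1},g.b)=\beta(h)$ is a weight as in Corollary~\ref{cor:weight}
for each kernel satisfying \eqref{eq:support}.

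\subsection{Generalization to Non-Transitive Actions}

\begin{definition}[Proper Slices]
  Let $B'\subseteq B$ be open and invariant,
  let $M\subseteq G$ be a closed subgroup,
  and let $\pi\colon B'\to G/M$ be continuous and equivariant.
  We call $Y=\pi^{-1}(eM)$ a \emph{proper slice} for $B'$
  if some closed normal subgroup $N$ of $M$ acts trivially on $Y$
  and $M/N$ acts properly on $Y$.
\end{definition}

\begin{assumption}
  \label{ass:slices}
  The orbit space $G\backslash B$ is Hausdorff,
  $B$ is covered by invariant open sets with proper slices,
  and $\{\bar\mu_b\}_{b\in B}$ is a continuous family of measures on $B$.
\end{assumption}

\begin{examples}
  The two main cases are the following.
  \begin{enumerate}[(i)]
  \item
    Every transitive action satisfies Assumption~\ref{ass:slices}.
    We take $Y=\{b\}$ and $M=N=G_b$.
    The measures are continuous since
    $\int f\,d\bar\mu_{g.b}=\int f(g.c)\,d\bar\mu_b(c)$.
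  \item
    If the action factors through a proper action of a quotient $G/N$,
    then $G\backslash B$ is Hausdorff and $Y=B$ is a proper slice with $M=G$.
    An instance is $\R\times\mathrm{SU}(2)$ acting on $\C^2$
    by $(t,A).z=e^{it}Az$,
    with invariant probability measures on the orbits.
    All stabilizers are non-compact, and they jump at the origin.
  \end{enumerate}
\end{examples}

We now impose Assumption~\ref{ass:slices} and fix a proper slice $Y$ for $B'$.
As $G\to G/M$ is open,
so is the surjection $G\times Y\to B'$, $(g,y)\mapsto g.y$:
if $b_j\to g.y$, there are $g_j\to g$ with $\pi(b_j)=g_jM$,
and then $g_j^{-1}.b_j\to y$ in $Y$.
In particular, each compact subset of $B'$ lies in $C.Q$
for some compact $C\subseteq G$ and $Q\subseteq Y$.
Properness means that for compact $Q,Q'\subseteq Y$
there is a compact $D\subseteq M$ with
\begin{equation}
  \label{eq:proper}
  \{m\in M\mid m.Q\cap Q'\neq\emptyset\}\subseteq DN.
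\end{equation}

For $y\in Y$ we have $N\subseteq G_y\subseteq M$ with $G_y/N$ compact,
so $Z(G_y)=Z(N)$.
Fix a left Haar measure $\lambda$ on $N$.
There is a unique multiple $\lambda_y=\ell(y)\lambda$ such that
\begin{equation}
  \label{eq:weil}
  \int_{G_y}f\,d\nu_y=\int_{G_y/N}\int_N f(sn)\,d\lambda_y(n)\,d(sN)
\end{equation}
for $f\in C_c(G_y)$,
where $G_y/N$ carries its Haar probability measure.
By uniqueness, $\lambda_{m.y}=c_{m*}\lambda_y$ for $m\in M$.

\begin{lemma}
  The function $\ell\colon Y\to(0,\infty)$ is continuous.
\end{lemma}

\begin{proof}
  Let $Q\subseteq Y$ be compact,
  and let $f\in C_c(B')$ be non-negative and positive on $Q$.
  Choose compact sets $C\subseteq G$ and $Q'\subseteq Y$
  with $\supp f\subseteq C.Q'$.
  If $y\in Q$ and $f(g.y)\neq0$,
  then $g\in CDN$ by \eqref{eq:proper}.
  Choose $\varphi\in C_c(G)$ with $\int_N\varphi(gn)\,d\lambda(n)=1$
  for all $g\in CDN$.
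  For $y\in Q$, equations \eqref{eq:fubini} and \eqref{eq:weil} give
  \[
    \int_G f(g.y)\varphi(g)\,d\mu_y(g)=\ell(y)\int_{G.y}f\,d\bar\mu_y.
  \]
  Both integrals are continuous in $y$, and the second is positive.
\end{proof}

For the next two lemmas we suppose $Z(N)\neq\emptyset$
and take $L$ and $\beta$ from Lemma~\ref{lem:bruhat}.
As $M$ normalizes $N$, it normalizes $L$.
Let $\Gamma_y$ be the image of $G_y$ in the discrete group $M/(M\cap L)$.
It is finite because $G_y/N$ is compact,
and we denote its order by $\iota(y)$.

Fix a left Haar measure on $M/N$.
By \citep[Chapter VII, \S2, no.~4]{Bou04},
the proper action of $M/N$ has a cutoff function.
This is a continuous $\chi\colon Y\to[0,\infty)$
with $\int_{M/N}\chi(m^{-1}.y)\,d(mN)=1$ for all $y$,
whose support meets $M.Q$ in a compact set for each compact $Q$.
We define
\begin{equation}
  \label{eq:u}
  u(h,y)=\int_{M/N}\frac{\chi(m^{-1}.y)}{\ell(m^{-1}.y)}\,
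  \beta(m^{-1}hm)\,d(mN)
\end{equation}
for $h\in G$ and $y\in Y$.
The integrand depends only on $mN$ by the invariance of $\beta$.

\begin{lemma}
  \label{lem:u}
  The function $u$ is continuous and has the following properties.
  \begin{enumerate}[(i)]
  \item
    We have $u(mhm^{-1},m.y)=u(h,y)$ for $m\in M$.
  \item
    For compact $C\subseteq G$ and $Q\subseteq Y$,
    the set $\{u\neq0\}\cap(CN\times Q)$ is relatively compact.
  \item
    We have $\int_{G_y}u(hs,y)\,d\nu_y(s)=1/\iota(y)$ for $h\in LG_y$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $y\in Q$, only cosets $mN$ with $m$ in a fixed compact set $D$
  contribute to \eqref{eq:u}.
  This gives continuity.
  It also gives (ii),
  since $m^{-1}hm\in D^{-1}CDN$ for $h\in CN$ and $m\in D$.
  Part (i) follows from left invariance of the Haar measure on $M/N$.

  For (iii), recall that $n\mapsto m^{-1}nm$ pushes $\lambda_y$
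  forward to $\ell(m^{-1}.y)\lambda$.
  Thus
  \begin{align*}
    \int_N u(hn,y)\,d\lambda_y(n)
    &\stackrel{\eqref{eq:u}}{=}
      \int_{M/N}\chi(m^{-1}.y)\int_N\beta(m^{-1}hmn)\,d\lambda(n)\,d(mN)\\
    &\stackrel{\eqref{eq:bruhat}}{=}
      \int_{M/N}\chi(m^{-1}.y)\,1_L(m^{-1}hm)\,d(mN)
      =1_L(h)
  \end{align*}
  for all $h\in G$.
  By \eqref{eq:weil}, the integral in (iii) is therefore
  the measure of $\{sN\in G_y/N\mid hs\in L\}$.
  For $h\in LG_y$ this is a coset of $(G_y\cap L)/N$,
  which has index $\iota(y)$.
\end{proof}

So the natural weight is $\iota u$.
It may be discontinuous where stabilizers jump.
However, a kernel satisfying \eqref{eq:support}
is forced to vanish at the jumps of $\iota$.

\begin{lemma}
  \label{lem:index}
  If $\kappa$ satisfies \eqref{eq:support},
  then $\iota(y)K(h,y)$ is continuous on $G\times Y$.
\end{lemma}

\begin{proof}
  Fix $y\in Y$.
  We first show $\Gamma_{y'}\subseteq\Gamma_y$ for all $y'$ near $y$.
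  Otherwise there are $y_j\to y$ and $s_j\in G_{y_j}$
  whose images lie outside $\Gamma_y$.
  By \eqref{eq:proper},
  after multiplying by elements of $N$ and passing to a subsequence,
  the $s_j$ converge to some $s\in G_y$.
  As $M/(M\cap L)$ is discrete,
  $s_j$ and $s$ eventually have the same image, a contradiction.
  So $\iota$ is bounded near $y$.
  If $K(-,y)=0$, this proves continuity at all points $(h,y)$.

  Now suppose $K(k,y)\neq0$ for some $k$.
  By \eqref{eq:support} and \eqref{eq:right} we may take $k\in L$.
  Let $s\in G_y$.
  Then $K(ks,y)\neq0$, and hence $K(ks,y')\neq0$ for all $y'$ near $y$.
  By \eqref{eq:support} we get $ks\in LG_{y'}$,
  so $s\in(M\cap L)G_{y'}$.
  Applying this to representatives of the finitely many elements of $\Gamma_y$,
  we obtain $\Gamma_y\subseteq\Gamma_{y'}$ for all $y'$ near $y$.
  Thus $\iota$ is constant near $y$.
\end{proof}

\begin{theorem}[Support Criterion]
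  \label{thm:support}
  Under Assumption~\ref{ass:slices},
  and in particular for any transitive action,
  a kernel $\kappa$ has a lift if and only if
  \[
    \kappa(c,b)=0\qquad\text{for all }(c,b)\in R\text{ with }c\notin Z(G_b).b.
  \]
  Moreover, there is a single invariant function $w\colon X\to[0,\infty)$,
  independent of $E$, $F$, and $\kappa$,
  such that $wK$ is a lift of every such kernel.
  This lift is properly supported whenever $\kappa$ is.
\end{theorem}

\begin{proof}
  Necessity is Proposition~\ref{prop:necessary}.
  For sufficiency we first work over a set $B'$ with a proper slice $Y$.
  If $Z(N)=\emptyset$, then $\kappa$ vanishes over $B'$ and we take $w'=0$.
  Otherwise we put
  \[
    w'(h,g.y)=\iota(y)\,u(g^{-1}hg,y)\qquad(g,h\in G,\ y\in Y).
  \]
  This is well-defined and invariant
  by Lemma~\ref{lem:u}(i) and because $\iota(m.y)=\iota(y)$ for $m\in M$.
  It is Borel, since $\iota$ is upper semicontinuous by the preceding proof.
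  By Lemma~\ref{lem:u}(iii) and \eqref{eq:support},
  we have $Pw'=1$ wherever $K\neq0$.
  By Lemma~\ref{lem:index}, $w'K$ is continuous on $G\times Y$.
  As it is equivariant and $G\times Y\to B'$ is an open surjection,
  it is continuous on $G\times B'$.

  Suppose $Q\subseteq Y$ and $C\subseteq G$ are compact
  and $K(-,y)$ vanishes off $CG_y$ for all $y\in Q$.
  By \eqref{eq:proper} these sets $CG_y$ lie in a common set $CDN$.
  So by Lemma~\ref{lem:u}(ii),
  the supports of $(w'K)(-,y)$ for $y\in Q$ lie in a common compact set.
  Taking for $Q$ a point and using equivariance,
  we see that each $(w'K)(-,b)$ has compact support.
  Taking arbitrary $Q$,
  we see that $w'K$ is properly supported over $B'$ if $\kappa$ is.

  Finally, $G\backslash B$ is second countable, locally compact, and Hausdorff.
  So there is a locally finite invariant partition of unity $\{\eta_j\}$ on $B$
  such that each $\supp\eta_j$ lies in a set $B'_j$ with a proper slice.
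  With the corresponding weights $w'_j$ we set
  $w(h,b)=\sum_j\eta_j(b)w'_j(h,b)$.
  This inherits all properties established above,
  and Corollary~\ref{cor:weight} applies.
\end{proof}

\begin{corollary}
  \label{cor:dichotomy}
  Let $B=G/H$ be connected.
  If $e\in G$ has a compact neighborhood invariant under conjugation by $H$,
  then every kernel has a lift.
  Otherwise only the zero kernel has one.
\end{corollary}

\begin{proof}
  In the first case $Z(H)H$ is an open subgroup.
  Its image in $B$ is open and closed, hence all of $B$.
  In the second case $Z(H)=\emptyset$.
\end{proof}

\begin{corollary}
  \label{cor:central}
  Suppose the action factors through a proper action of $G/N$,
  where the closed normal subgroup $N$ is compact or central,
  and suppose $\{\bar\mu_b\}_{b\in B}$ is continuous.
  Then every kernel has a lift.
\end{corollary}

\begin{proof}
  We have $Z(G_b)=Z(N)=G$ by Lemma~\ref{lem:Z}(ii).
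\end{proof}

\begin{remark}
  Non-zero kernels do occur in the second case of Corollary~\ref{cor:dichotomy}.
  Let $H$ be a cocompact lattice in $G=\mathrm{SL}_2(\R)$,
  and choose a hyperbolic element $\gamma\in H$.
  A matrix whose conjugates under all powers of $\gamma$ are bounded
  is diagonal in an eigenbasis of $\gamma$.
  These matrices have empty interior, so $Z(H)=\emptyset$.
  Hence averaging over the compact manifold $G/H$,
  which is given by a constant kernel,
  is not a cross-correlation.
\end{remark}

\section{A Criterion in Terms of Volumes}

We now drop Assumption~\ref{ass:slices}
and turn to actions whose stabilizers vary continuously.
These may change their isomorphism type,
and the orbit space need not be Hausdorff.
We prescribe a region for the support of the filter
and determine which kernels can be lifted within it.

\subsection{Filters with Prescribed Support}

\begin{assumption}
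  \label{ass:nu}
  The family $\{\nu_b\}_{b\in B}$ is continuous as a family of measures on $G$.
\end{assumption}

Let $\approx$ be the smallest equivalence relation on $X$
that is closed in $X\times X$ and satisfies $x\approx g.x$ for all $g$ and $x$.
Invariant continuous functions are constant on its classes.

\begin{definition}[Admissible Regions]
  An open set $U\subseteq X$ is \emph{admissible}
  if it is a union of $\approx$-classes and if
  \[
    S(Q)=\{s\in G\mid s\in G_b\text{ and }(hs,b)\in U
    \text{ for some }(h,b)\in Q\}
  \]
  is relatively compact for each compact $Q\subseteq X$.
  Its \emph{volume function} is
  \[
    m_U(h,b)=\nu_b\big(\{s\in G_b\mid(hs,b)\in U\}\big)<\infty.
  \]
\end{definition}

Thus $m_U(h,b)$ measures the group elements moving $b$ to $h.b$
that are available to a filter vanishing off $U$.
We write $W=\{m_U>0\}$.
As $U$ is open, $(h,b)\in W$ if and only if $hG_b\times\{b\}$ meets $U$.

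\begin{lemma}
  \label{lem:admissible}
  Under Assumption~\ref{ass:nu}, let $U$ be admissible.
  \begin{enumerate}[(i)]
  \item
    There is an invariant continuous $\psi\colon X\to[0,1]$ with $U=\{\psi>0\}$.
  \item
    If $\varphi\geq0$ is continuous and vanishes off $U$,
    then $P\varphi$ is continuous.
    In particular, $W=\{P\psi>0\}$ is open.
  \item
    If $w$ vanishes off $U$, then each $(wK)(-,b)$ has compact support.
    If moreover $\kappa$ is properly supported, then so is $wK$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $x\in U$, apply Lemma~\ref{lem:urysohn}
  to the $\approx$-class of $x$ and to $X\setminus U$.
  This gives an invariant continuous function with values in $[0,1]$
  that equals $1$ at $x$ and vanishes off $U$.
  Choose countably many such functions $\psi_1,\psi_2,\dots$
  whose positivity sets cover $U$.
  Then $\psi=\sum_j2^{-j}\psi_j$ proves (i).

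  For (ii), let $Q\subseteq X$ be compact
  and let $\zeta\in C_c(G)$ equal $1$ on $S(Q)$.
  On $Q$ we have $P\varphi(h,b)=\int\zeta(s)\varphi(hs,b)\,d\nu_b(s)$,
  which is continuous.

  For (iii), suppose $K(-,b)$ vanishes off $CG_b$
  for all $b$ in a compact set $Q'$, with $C$ compact.
  Then $(wK)(-,b)$ vanishes off $C\,S(C\times Q')$ for these $b$.
\end{proof}

We call $E$ and $F$ \emph{orthogonal}
if they are equipped with continuous $G$-invariant inner products,
and we then write $|\cdot|$ for the operator norm.

\begin{theorem}[Volume Criterion]
  \label{thm:volume}
  Under Assumption~\ref{ass:nu},
  let $U$ be admissible and let $\kappa$ be a kernel.
  \begin{enumerate}[(i)]
  \item
    If $m_U>0$ on $\supp K$, then $\kappa$ has a lift vanishing off $U$.
  \item
    Let $E$ and $F$ be orthogonal.
    Then $\kappa$ has a lift vanishing off $U$ if and only if,
    for each $\eta>0$,
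    \begin{equation}
      \label{eq:decay}
      |K|\leq\eta\,m_U\quad\text{on a neighborhood of }\{m_U=0\}.
    \end{equation}
  \end{enumerate}
  In both cases the lift can be chosen to be properly supported if $\kappa$ is.
\end{theorem}

\begin{proof}
  Let $\psi$ be as in Lemma~\ref{lem:admissible}.
  By that lemma and Corollary~\ref{cor:weight},
  a lift as required is obtained from any invariant Borel function $w\geq0$
  vanishing off $U$ such that $wK$ is continuous
  and $Pw=1$ wherever $K\neq0$.

  For (i), take $w=\psi/P\psi$ on $W$ and $w=0$ elsewhere.
  Then $wK$ is continuous on each of the open sets $W$ and $X\setminus\supp K$,
  which cover $X$.

  \emph{Necessity in (ii).}
  Let $\omega$ be a lift vanishing off $U$,
  let $m_U(h_0,b_0)=0$, and let $\eta>0$.
  We claim that $|\omega(hs,b)|\leq\eta$
  for all $(h,b)$ near $(h_0,b_0)$ and all $s\in G_b$.
  Otherwise there are $(h_j,b_j)\to(h_0,b_0)$ and $s_j\in G_{b_j}$
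  with $|\omega(h_js_j,b_j)|>\eta$.
  By admissibility a subsequence of the $s_j$ converges,
  necessarily to some $s\in G_{b_0}$.
  Then $|\omega(h_0s,b_0)|\geq\eta$ and so $(h_0s,b_0)\in U$,
  contradicting $m_U(h_0,b_0)=0$.
  The claim and \eqref{eq:projection} give \eqref{eq:decay}.

  \emph{Sufficiency in (ii).}
  Put $a=|K|$, which vanishes off $W$ by \eqref{eq:decay}.
  For $\tau\geq0$ let
  \[
    \varphi_\tau=\frac{\tau\psi}{1+\tau\psi}
    \qquad\text{and}\qquad
    q_\tau=P\varphi_\tau.
  \]
  Each $q_\tau$ is continuous and vanishes off $W$.
  For $x\in W$,
  the map $\tau\mapsto q_\tau(x)$ is continuous and strictly increasing,
  with range $[0,m_U(x))$.
  Write $x\sim x'$ if $a(x)=a(x')$ and $q_\tau(x)=q_\tau(x')$ for all $\tau$.
  This is a closed equivalence relation, and $m_U$ is constant on its classes.
  Moreover,
  \begin{equation}
    \label{eq:sim}
    x\sim g.x\quad\text{and}\quad(h,b)\sim(hs,b)
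    \qquad\text{for }g\in G,\ s\in G_b.
  \end{equation}

  Let $r=a/m_U$ on $W$ and $r=0$ elsewhere.
  On $W$, it is the infimum of the continuous functions $a/q_\tau$ for $\tau>0$.
  Together with \eqref{eq:decay},
  this shows that $r$ is upper semicontinuous on all of $X$.
  So for $j\geq0$ the sets $A_j=\{r\geq2^{-j}\}$
  are closed unions of $\sim$-classes contained in $W$.
  By Lemma~\ref{lem:urysohn} there are continuous $v_j\colon X\to[0,1]$,
  constant on $\sim$-classes,
  with $v_j=1$ on $A_j$ and $v_j=0$ off $W$.
  Replacing $v_0$ by $(2v_0-1)_+$,
  we may assume that it vanishes on a neighborhood of $X\setminus W$.
  Then
  \[
    \varepsilon=q_1+v_0\frac{a}{q_1}+\sum_{j\geq1}2^{1-j}v_j,
  \]
  with the middle term extended by zero,
  is continuous on $X$, constant on $\sim$-classes, and zero off $W$.
  On $W$ we have $\varepsilon>r$.
  Indeed, $q_1>0$ there,
  the middle term is at least $r$ where $r\geq1$,
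  and the $j$-th term of the sum exceeds $r$ where $2^{-j}\leq r<2^{1-j}$.

  Thus $0\leq a/\varepsilon<m_U$ on $W$,
  and for each $x\in W$ there is a unique $\tau(x)\geq0$ with
  \begin{equation}
    \label{eq:tau}
    \varepsilon(x)\,q_{\tau(x)}(x)=a(x).
  \end{equation}
  The function $x\mapsto\tau(x)$ is constant on $\sim$-classes.
  It is continuous, because for each $\sigma\geq0$ the subsets
  $\{\tau<\sigma\}=\{\varepsilon q_\sigma>a\}$ and
  $\{\tau>\sigma\}=\{\varepsilon q_\sigma<a\}$ of $W$ are open.
  Define $\Phi(x)=\varepsilon(x)\varphi_{\tau(x)}(x)$ on $W$
  and $\Phi=0$ elsewhere.
  As $0\leq\Phi\leq\varepsilon$, this function is continuous on $X$.
  It vanishes off $U$ and wherever $a=0$.
  By \eqref{eq:sim} and \eqref{eq:tau},
  it is invariant and satisfies $P\Phi=a$.

  Finally, put $w=\Phi/a$ where $a>0$ and $w=0$ elsewhere.
  Then $Pw=1$ where $K\neq0$.
  The product $wK$ is continuous on the open set $\{a>0\}$,
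  and it is continuous at all other points because $|wK|=\Phi$.
\end{proof}

\begin{corollary}
  \label{cor:volume}
  Under Assumption~\ref{ass:nu},
  a kernel between orthogonal bundles has a properly supported lift
  if and only if it is properly supported
  and there is an admissible $U$ such that \eqref{eq:decay} holds for all $\eta>0$.
\end{corollary}

\begin{proof}
  If $\omega$ is a properly supported lift,
  then $\kappa$ is properly supported by \eqref{eq:projection}.
  As $|\omega|$ is invariant and continuous,
  $U=\{\omega\neq0\}$ is admissible.
  Both implications now follow from Theorem~\ref{thm:volume}.
\end{proof}

\subsection{Comparison to Lifting by Equivariant Sections}
\label{sec:comparison}

The hypotheses of \citep[Theorem 4.15]{Flu26} are the following.
\begin{enumerate}[(a)]
\item
  There is an invariant continuous function $\delta\geq0$
  on $\{(s,b)\in X\mid s\in G_b\}$
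  such that each $\delta(-,b)$ has compact support and $\nu_b$-integral $1$.
\item
  There are an invariant locally finite partition of unity $\{\eta_i\}$ on $R$
  and continuous maps $\theta_i\colon\supp\eta_i\to G$ with
  $\theta_i(c,b).b=c$ and $\theta_i(g.c,g.b)=g\theta_i(c,b)g^{-1}$.
\end{enumerate}

\begin{proposition}
  Suppose (a) and (b) hold,
  and the supports of $\delta(-,b)$ lie in a common compact set
  as $b$ ranges over any compact set.
  Then Assumption~\ref{ass:nu} holds,
  and there is an admissible $U$ with $m_U>0$ everywhere.
  So Theorem~\ref{thm:volume}(i) applies to every kernel.
\end{proposition}

\begin{proof}
  The function
  \[
    w(h,b)=\sum_i\eta_i(h.b,b)\,\delta\big(\theta_i(h.b,b)^{-1}h,b\big)
  \]
  is continuous and invariant, and $Pw=1$.
  If $s\in G_b$ and $w(hs,b)\neq0$,
  then $s\in h^{-1}\theta_i(h.b,b)\supp\delta(-,b)$ for some $i$.
  As $(h,b)$ ranges over a compact set,
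  only finitely many $i$ occur, so $s$ stays in a compact set.
  Hence $U=\{w>0\}$ is admissible, and $m_U>0$.

  Let $b_j\to b$ and choose $i$ with $\eta_i(b,b)>0$.
  For $s\in G_b$ and large $j$, the elements
  \begin{equation}
    \label{eq:nojump}
    \theta_i(b_j,b_j)\,\theta_i(s.b_j,b_j)^{-1}s\in G_{b_j}
  \end{equation}
  are defined, and they converge to $s$.
  What remains is the continuity of suitably normalized Haar measures,
  which goes back to \citet{Gli62}.
  Given $s\in G_b$, choose $h\in G_b$ with $w(hs,b)>0$.
  Then $Pw(h,b_j)=1$ bounds the $\nu_{b_j}$-measure
  of a neighborhood of $s$ for large $j$.
  A point outside $G_b$ has a neighborhood
  that eventually misses $G_{b_j}$.
  So every subsequence of $(\nu_{b_j})$ has a vaguely convergent subsequence,
  whose limit $\nu'$ is supported on $G_b$.
  By \eqref{eq:nojump}, $\nu'$ is left-invariant.
  By admissibility we may pass to the limit in $Pw(e,b_j)=1$
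  and get $\int w(s,b)\,d\nu'(s)=1$.
  Thus $\nu'=\nu_b$.
\end{proof}

By \eqref{eq:nojump}, hypothesis (b) excludes jumps of stabilizers,
such as the one for $\R\times\mathrm{SU}(2)$ acting on $\C^2$.
It also fails for $\mathrm{SO}(3)$ acting on $S^2$:
the rotation $\theta_i(-b,b)$ would commute with all rotations about $b$,
and would therefore fix $b$.
In both cases every kernel lifts by Corollary~\ref{cor:central}.

\subsection{Example with Spheres and Hyperplanes}

Let $n\geq2$ and $G=\R^n\rtimes\mathrm{SO}(n)$.
Let $B$ be the space of polynomials
\[
  b(x)=\tfrac t2|x|^2-\langle v,x\rangle+\sigma
  \qquad\text{with } t\in[0,1],\ |v|^2-2t\sigma=1,
\]
on which $G$ acts by $g.b=b\circ g^{-1}$.
For $t>0$ the zero set of $b$ is the sphere
with radius $1/t$ and center $z_b=v/t$.
For $t=0$ it is an oriented hyperplane.
The orbits are the level sets of the curvature $t$.

The stabilizer $G_b$ acts simply transitively
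on the oriented orthonormal tangent frames of the zero set.
We let $\nu_b$ correspond to surface area
times the invariant probability measure on the frames at each point.
On compact subsets of $\R^n$ the zero sets vary smoothly with $b$,
so Assumption~\ref{ass:nu} holds.
All these groups are unimodular.
We take for $\mu_b$ a fixed Haar measure
and define $\bar\mu_b$ by \eqref{eq:fubini}.

Let $k\colon[0,1]\times[0,\infty)\to\R$ be continuous,
with $k(t,d)=0$ whenever $t=0$ or $d\geq1$.
We obtain a properly supported scalar kernel by setting
\[
  \kappa(c,b)=k(t,|z_c-z_b|)\quad\text{for }t>0,
  \qquad
  \kappa(c,b)=0\quad\text{for }t=0.
\]
It satisfies \eqref{eq:support}, since $G_b$ is compact for $t>0$.
So it lifts on each orbit separately.

\begin{proposition}
  This kernel has a properly supported lift if and only if
  \[
    \max_d|k(t,d)|=o\big(t^{(n-1)(n-2)/2}\big)\qquad\text{as }t\to0.
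  \]
\end{proposition}

\begin{proof}
  For $(h,b)\in X$ with $t>0$,
  let $A$ be the linear part of $h$ and let $\xi=h(z_b)-z_b$.
  Both $|\xi|$ and the operator norm $|A-I|$ are invariant, and
  \begin{equation}
    \label{eq:translation}
    h(0)=\xi+(I-A)z_b.
  \end{equation}
  For $\rho>0$ let
  \[
    U_\rho=\{(h,b)\mid t>0,\ |\xi|<\rho,\ |A-I|<\rho t\}.
  \]
  This is the positivity set of the invariant continuous function
  $(\rho-|\xi|)_+(\rho t-|A-I|)_+$, extended by zero to $t=0$.
  On $U_\rho$ we have $|h(0)|\leq\rho+\rho|v|$ by \eqref{eq:translation}.
  So $U_\rho$ is admissible.

  As $s$ runs through $G_b$,
  the vector $\xi$ of $hs$ stays fixed
  and its linear part is uniformly distributed on $\mathrm{SO}(n)$.
  This group has dimension $n(n-1)/2$,
  and $\nu_b(G_b)$ is a constant multiple of $t^{1-n}$.
  Hence, with constants depending only on $n$ and $\rho$,
  \begin{equation}
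    \label{eq:rate}
    m_{U_\rho}(h,b)\asymp t^{1-n}\,t^{n(n-1)/2}=t^{(n-1)(n-2)/2}
    \qquad\text{for }t>0,\ |\xi|<\rho,
  \end{equation}
  and $m_{U_\rho}=0$ at all other points.
  The stated rate of decay thus implies \eqref{eq:decay} for $U_2$,
  and Corollary~\ref{cor:volume} provides a lift.

  Conversely, let $\omega$ be a properly supported lift
  and put $U=\{\omega\neq0\}$.
  Consider the compact family $b_t(x)=\tfrac t2|x|^2-x_n$ for $t\in[0,1]$.
  There is a $\rho$ with $|h(0)|<\rho$ whenever $(h,b_t)\in U$.
  For $t>0$ we apply this to all $G_{b_t}$-conjugates of $h$.
  By \eqref{eq:translation} we obtain
  \[
    |\xi+(I-A)x|<\rho\qquad\text{for all }x\text{ with }|x|=1/t.
  \]
  Using both $x$ and $-x$, we conclude that $(h,b_t)\in U_\rho$.
  So $m_U(-,b_t)\leq m_{U_\rho}(-,b_t)$.

  If $(h,b_0)\in U$, then $(h,b_t)\in U$ for all small $t$, and hence $A=I$.
  Since $U$ is open and the translations have empty interior in $G$,
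  it follows that $U$ misses $G\times\{b_0\}$.
  Thus $m_U(-,b_0)=0$.
  Now apply \eqref{eq:decay} near the compact set of all $(h,b_0)$
  with $h$ a translation of length at most $1$.
  Together with \eqref{eq:rate}, this gives the stated rate.
\end{proof}

\section{Other Group Actions}
\label{sec:other}

Each of our two criteria restricts the way in which stabilizers vary.
We close by showing that the statements on properly supported lifts
fail without such a restriction, even for $G=\R$.

Let $B=\{(z,y)\in\C\times\R\mid|z|\leq y\leq2|z|\}$,
and let $\R$ act by
\[
  t.(z,y)=\big(e^{ity/|z|}z,\,y\big),
\]
fixing the origin.
We use Lebesgue measure for $\mu_b$,
the invariant probability measures for $\bar\mu_b$,
and the $\nu_b$ determined by \eqref{eq:fubini}.
The orbit space is Hausdorff and $\{\bar\mu_b\}_{b\in B}$ is continuous.
As all periods are at most $2\pi$,
the scalar kernel $\kappa=1$ is properly supported,
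and the admissible region $U=(-7,7)\times B$ has $m_U>0$ everywhere.
Moreover, $Z(G_b)=G$ for all $b$.
So neither of the two obstructions is present.

Suppose $\omega$ were a properly supported lift.
Applying \eqref{eq:lift} to the real and imaginary parts of $f(z,y)=z$ gives
\[
  \int_\R\omega\big(t,(r,r\xi)\big)e^{it\xi}\,dt=0
  \qquad\text{for }r>0,\ \xi\in[1,2].
\]
Letting $r\to0$,
we find that the Fourier transform of $\omega(-,0)$ vanishes on an interval.
It is an entire function, so $\omega(-,0)=0$.
This contradicts \eqref{eq:lift} for $f=1$ at the origin.
A criterion for properly supported lifts under arbitrary actions
would have to account for such spectral obstructions,
and we leave this problem open.

\appendix

\section{Urysohn Functions for Closed Equivalence Relations}

Let $X$ be a second countable locally compact Hausdorff space,
and let $\sim$ be an equivalence relation that is closed in $X\times X$.
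The following is a known fact about $k_\omega$-spaces.
We include its short proof.

\begin{lemma}
  \label{lem:urysohn}
  Let $A,A'\subseteq X$ be disjoint closed unions of $\sim$-classes.
  Then there is a continuous function $X\to[0,1]$
  that is constant on $\sim$-classes,
  equal to $1$ on $A$, and equal to $0$ on $A'$.
\end{lemma}

\begin{proof}
  Exhaust $X$ by compact sets $\emptyset=X_0\subseteq X_1\subseteq\cdots$,
  each contained in the interior of the next.
  As $\sim$ is closed,
  the quotients $Y_j=X_j/{\sim}$ are compact Hausdorff spaces.
  So the continuous injections $Y_j\to Y_{j+1}$ are closed embeddings.
  The images $A_j$ and $A'_j$ of $A\cap X_j$ and $A'\cap X_j$ in $Y_j$
  are disjoint and compact,
  and they satisfy $A_{j+1}\cap Y_j=A_j$ and $A'_{j+1}\cap Y_j=A'_j$.

  Suppose $f_j\colon Y_j\to[0,1]$ is continuous,
  equal to $1$ on $A_j$, and equal to $0$ on $A'_j$.
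  Extend it by $1$ on $A_{j+1}$ and by $0$ on $A'_{j+1}$,
  and then to a continuous $f_{j+1}\colon Y_{j+1}\to[0,1]$ by Tietze's theorem.
  The resulting sequence defines a function on $X$
  with the required values that is constant on $\sim$-classes.
  It is continuous because the interiors of the $X_j$ cover $X$.
\end{proof}

\end{document}
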